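\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mR}{\mathbf R}
\newcommand{\yg}{\mathbf y}
\newcommand{\zg}{\mathbf z}
\newcommand{\eg}{\mathbf e}
\newcommand{\Mg}{\mathbf M}
\newcommand{\Pg}{\mathbf P}
\newcommand{\Tg}{\mathbf T}
\newcommand{\Dg}{\mathbf D}
\newcommand{\Gg}{\mathbf G}
\newcommand{\eps}{\varepsilon}
\newcommand{\near}[1]{\overset{#1}{\approx}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{On the Tyler limit of Maronna's $M$-estimators of scatter for arbitrary samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chitour, Couillet and Pascal proved that, for unit vectors in general position and smooth weight functions $u(t,x)\to m/x$, Maronna's $M$-estimator of scatter $\Mg(t)$ tends to a multiple of Tyler's estimator. We determine the asymptotics of $\Mg(t)$ for every family of nonzero vectors spanning $\mR^m$, including those for which Tyler's estimator does not exist or is not unique. The sample splits into partially ordered blocks. Up to a relative error tending to zero, $\Mg(t)$ is a linear combination of matrices built from the Tyler estimators of the blocks, and the coefficients solve an explicit system with one scalar equation per block. The weights need not be differentiable, and our flatness condition on them is necessary already in general position. For the Student and Huber weights, $\Mg(t)$ converges at rate $O(t)$ to a possibly singular matrix, and its eigenvalues scale as integer powers of $t$ given by the heights of the blocks. For power weights the exponents solve a quadratic program, and $\Mg(t)$ may diverge.
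\end{abstract}

\section{Introduction}

Maronna's $M$-estimator of scatter \cite{maronna} weights each observation by a function $u$ of its squared Mahalanobis norm. Tyler's estimator \cite{tyler} corresponds to $u(x)=m/x$, where $m$ is the dimension. Existence and uniqueness are well understood for both \cite{kt88,kt91,dps}. The passage from one to the other was studied by Chitour, Couillet and Pascal \cite{ccp}. They take $N>m$ unit vectors, any $m$ of which are independent, and a $C^2$ family $u(t,x)\to m/x$ subject to strict monotonicity and nondegeneracy conditions. They show that Maronna's estimator $\Mg(t)$ tends to a multiple of Tyler's as $t\to0$, and they identify the multiple by a scalar equation. Also in general position, Lee and Sidford \cite[Lemma 63]{ls} show that the $\ell_p$ Lewis weights, which correspond to a power function $u$, become uniform as $p\to0$. The Tyler limit of Huber's estimator, which \cite{ccp} does not cover, is mentioned in \cite{ot}, and the dependence of the Student estimator on its parameter is the subject of \cite{shape}.

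General position excludes ties and low-dimensional inliers. For such data Tyler's equation may have no solution, or non-proportional ones, while $\Mg(t)$ remains well defined. Zhang \cite{zhang} and Lerman and Zhang \cite{lz} analyse a different limit for such data, that of Tyler's fixed-point iteration, when one subspace is strictly denser than all the others. Here we treat $\Mg(t)$ for every spanning sample of nonzero vectors. The scalar equation of \cite{ccp} becomes a system of conservation laws on a directed acyclic graph, and this system determines $\Mg(t)$ up to a factor $1+o(1)$ in every direction. In general position we also obtain a necessary and sufficient condition on the weights, and an explicit non-asymptotic bound.

Several tools come from elsewhere. The use of the Cauchy--Binet formula and of the basis polytope is due to Barthe \cite{barthe}. The decomposition by the minimum-norm point of that polytope belongs to the theory of principal partitions \cite{fujishige}. Exponential flows on acyclic graphs, their analysis by monotonicity, and the quadratic program of Corollary~\ref{cor:power} appear in the work of Haiden, Katzarkov, Kontsevich and Pandit \cite{hkkp} on gradient flows for quiver representations. Power laws governed by an order on blocks also occur for the vector Dyson equation \cite{kr}.

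Section II states the results and illustrates them on an example that can be solved exactly. Section III contains the proofs, and Section IV concludes.

\section{Notations and statement of the results}

Let $\mR_+^*=(0,\infty)$, let ${\rm PSD}_m$ be the cone of positive definite $m\times m$ matrices, and let $\le$ be the usual order on symmetric matrices. Matrix norms are Frobenius norms, and $\eg_1,\eg_2,\dots$ are coordinate vectors. For positive numbers or positive definite matrices, $X\near{\delta}Y$ means $e^{-\delta}Y\le X\le e^{\delta}Y$. For $z\in\mR^N$ and $A\subset E:=\{1,\dots,N\}$, put $z(A)=\sum_{i\in A}z_i$ and $z^A=\prod_{i\in A}z_i$.

A \emph{sample} is a family $(\yg_i)_{i\in E}$ of nonzero vectors spanning $\mR^m$. Let $V(A)$ be the span of $(\yg_i)_{i\in A}$ and $r(A)=\dim V(A)$. A \emph{basis} is a set $S\subset E$ with $|S|=r(S)=m$, and $\Delta_S>0$ is the squared determinant of $(\yg_i)_{i\in S}$. By Edmonds' theorem \cite[Ch.~40]{schrijver}, the convex hull of the indicator vectors of the bases is
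\begin{equation}\label{eq:K}
K=\{z\in\mR^N:\ z(E)=m,\ \ z(A)\le r(A)\text{ for all }A\subset E\}.
\end{equation}

\begin{deff}
Let $\sigma$ be the point of $K$ of least Euclidean norm. A set $A$ is \emph{tight} if $\sigma(A)=r(A)$. Write $i\preceq j$ if every tight set containing $j$ contains $i$. The \emph{blocks} $B_1,\dots,B_k$ are the equivalence classes of this preorder, and their indices inherit a partial order $\preceq$. There is an \emph{arc} $a\to b$ if $a\prec b$ and no index lies strictly between $a$ and $b$. The sample is \emph{balanced} if every subspace $V$ contains at most $N\dim V/m$ of the $\yg_i$; equivalently, $\sigma_i=m/N$ for all $i$.
\end{deff}

Since $r$ is submodular, tight sets are closed under union and intersection. They are therefore exactly the sets $B_D=\bigcup_{a\in D}B_a$ where $D$ is a \emph{down-set}, that is, a set of indices which no arc enters. The samples of \cite{ccp} are balanced and have a single block.

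Put $W_a=V(B_{\{c\preceq a\}})/V(B_{\{c\prec a\}})$, $n_a=|B_a|$ and $m_a=\dim W_a=\sigma(B_a)$. Fix coordinates on $W_a$, and for $i\in B_a$ let $\bar\yg_i\in W_a$ be the image of $\yg_i$. Lemma~\ref{lem:blocks} shows that $\sigma$ takes the constant value $\bar\sigma_a=m_a/n_a>0$ on $B_a$, and that Tyler's equation on the block,
\[
\Tg_a=\bar\sigma_a\sum_{i\in B_a}\frac{\bar\yg_i\bar\yg_i^T}{\bar\yg_i^T\Tg_a^{-1}\bar\yg_i},
\]
has a positive definite solution, unique up to scale. Fix one and set
\[
q_i=\bar\yg_i^T\Tg_a^{-1}\bar\yg_i,\qquad p_i=\frac{\sigma_i}{q_i}\quad(i\in B_a),\qquad \Pg_a=\sum_{i\in B_a}p_i\,\yg_i\yg_i^T .
\]
If $k=1$, then $\Pg_1$ is a Tyler estimator of the whole sample.

The \emph{type} of a basis $S$ is $\nu(S)=(|S\cap B_a|-m_a)_{a}\in\mathbf Z^k$, and $S$ is \emph{neutral} if $\nu(S)=0$. To each arc $a\to b$ we attach the constant
\[
c_{ab}=\frac{Z_{\eg_b-\eg_a}}{Z_0},\qquad\text{where}\quad Z_\nu=\sum_{S:\ \nu(S)=\nu}\Delta_S\,p^S .
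\]
It is positive by Lemma~\ref{lem:bases}. A \emph{flow} $F$ assigns a number $F_{ab}\ge0$ to each arc. Its net inflow at $a$ is $(\partial F)_a=\sum_{b\to a}F_{ba}-\sum_{a\to b}F_{ab}$. For $\xi\in(\mR_+^*)^k$, let $F(\xi)$ be the flow $F_{ab}(\xi)=c_{ab}\,\xi_b/\xi_a$.

We turn to the weights $u:(\mR_+^*)^2\to\mR_+^*$. As in \cite{ccp}, put $v(t,x)=xu(t,x)$ and $l_t=\sup_xv(t,x)\le\infty$. Consider the following conditions.
\begin{itemize}
\item[$(V1)$] Each $v(t,\cdot)$ is continuous and nondecreasing, and strictly increasing where it is smaller than $l_t$.
\item[$(V2)$] $\inf_xv(t,x)<N\sigma_i<l_t$ for all $i$.
\end{itemize}
When they hold, let $x_{t,i}$ be the unique solution of $v(t,x)=N\sigma_i$. For $\lambda>1$ define
\[
\omega_t^{\pm}(\lambda)=\sum_{i=1}^N\Big|\frac{v(t,\lambda^{\pm1}x_{t,i})}N-\sigma_i\Big|,\qquad \omega_t(\lambda)=\min\{\omega_t^+(\lambda),\omega_t^-(\lambda)\}.
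\]
The last condition asks that $v$ become flat on at least one side of these points.
\begin{itemize}
\item[$(V3)$] $(V2)$ holds for all small $t$, and $\lim_{t\to0}\omega_t(\lambda)=0$ for every $\lambda>1$.
\end{itemize}
For balanced samples, $x_{t,i}=:x_t$ solves $v(t,x_t)=m$ and
\[
\omega_t(\lambda)=\min\{v(t,\lambda x_t)-m,\ m-v(t,x_t/\lambda)\},
\]
so the three conditions concern $u$ alone. They then follow from the hypotheses of \cite{ccp}. No regularity in $t$ is required.

We compare Maronna's equation, for $\Mg\in{\rm PSD}_m$,
\[
({\rm Eq})_t\qquad \Mg=\frac1N\sum_{i=1}^Nu(t,\yg_i^T\Mg^{-1}\yg_i)\,\yg_i\yg_i^T,
\]
with the reduced system, for $\xi\in(\mR_+^*)^k$,
\[
({\rm Red})_t\qquad \frac1N\sum_{i\in B_a}v\Big(t,\frac{q_i}{\xi_a}\Big)-m_a=\sum_{b\to a}c_{ba}\frac{\xi_a}{\xi_b}-\sum_{a\to b}c_{ab}\frac{\xi_b}{\xi_a},\qquad 1\le a\le k .
\]
The right-hand side is $(\partial F(\xi))_a$. Tyler's equation $({\rm Eq})_0$ is obtained with $u(0,x)=m/x$. For a solution $\Mg(t)$ of $({\rm Eq})_t$, put
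\[
\eps(t)=\sum_{i=1}^N\Big|\frac{v(t,\yg_i^T\Mg(t)^{-1}\yg_i)}{N}-\sigma_i\Big| .
\]

\begin{thm}\label{th:main}
Let $(\yg_i)$ be any sample and let $u$ satisfy $(V1)$. In $(A)$--$(C)$, $t$ is any value at which $(V2)$ holds.
\begin{itemize}
\item[$(A)$] $({\rm Eq})_t$ has a unique solution $\Mg(t)$, and $({\rm Red})_t$ has a unique solution $\xi(t)$.
\item[$(B)$] Let $\kappa=\log(\sum_S\Delta_S/\min_S\Delta_S)$. For every $\lambda>1$,
\[
\eps(t)\le\frac{2\kappa}{\log\lambda}+2\,\omega_t(\lambda).
\]
Thus $(V3)$ implies $\eps(t)\to0$. For balanced samples, also $\eps(t)\le2(l_t-m)$.
\item[$(C)$] There are $C,\eps_0>0$, depending on the sample but not on $u$ or $t$, such that $\eps(t)\le\eps_0$ implies
\begin{equation}\label{eq:main}
e^{-C\eps(t)}\sum_{a=1}^k\xi_a(t)\Pg_a\ \le\ \Mg(t)\ \le\ e^{C\eps(t)}\sum_{a=1}^k\xi_a(t)\Pg_a .
\end{equation}
In that case $\xi_b(t)\le C\eps(t)\,\xi_a(t)$ for every arc $a\to b$, and the eigenvalues of $\Mg(t)$ agree within a factor $C$ with the numbers $\xi_a(t)$, each repeated $m_a$ times.
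\item[$(D)$] Let $m\ge2$, and suppose $\inf_xv(t,x)<m<l_t$ for small $t$. Then $\Mg(t)/\Tr\,\Mg(t)$ converges to a solution of $({\rm Eq})_0$ for every sample of $N>m$ unit vectors in general position if and only if $(V3)$ holds for balanced samples.
\end{itemize}
\end{thm}

We solve $({\rm Red})_t$ asymptotically in three situations. The first contains the weights of \cite{ccp}, and its case $k=1$ contains their convergence theorem.

\begin{cor}\label{cor:smooth}
Let the sample be balanced and assume $(V1)$. Suppose that $(v(t,x)-m)/t\to v_1(x)$ for every $x>0$, where $v_1$ is continuous, strictly increasing and has a zero. Then $(V3)$ holds.
\begin{itemize}
\item[(i)] If there is no arc, then $\eps(t)=O(t)$ and $\Mg(t)$ tends to the solution $\sum_a\xi_a\Pg_a$ of $({\rm Eq})_0$ selected by the equations $\sum_{i\in B_a}v_1(q_i/\xi_a)=0$, $1\le a\le k$.
\item[(ii)] If there is an arc, then $({\rm Eq})_0$ has no solution and the condition number of $\Mg(t)$ tends to infinity.
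\end{itemize}
\end{cor}

The Student and Huber weights are
\[
u_S(t,x)=\frac{m+t}{x+t},\qquad u_H(t,x)=(m+t)\min\{1,1/x\}.
\]
For both, $(V2)$ holds for all small $t$ exactly when the sample is balanced. The \emph{height} $h(a)$ is the number of arcs in a longest directed path ending at $a$. For $z\in(\mR_+^*)^k$ put
\[
\Phi(z)=\sum_{\substack{a\to b\\ h(b)=h(a)+1}}c_{ab}\frac{z_b}{z_a}+\sum_{h(a)=0}p(B_a)\,z_a-\sum_{a=1}^k\frac{n_a}N\log z_a .
\]

\begin{cor}\label{cor:student}
Let the sample be balanced and $u\in\{u_S,u_H\}$. As $t\to0$,
\begin{equation}\label{eq:student}
\Mg(t)\near{O(t)}\sum_{a=1}^kt^{h(a)}\zeta_a\Pg_a .
\end{equation}
For $u_S$, $\zeta$ is the unique minimizer of $\Phi$. For $u_H$, it is the unique minimizer of $\Phi$ subject to $z_a=\min_{i\in B_a}q_i$ whenever $h(a)=0$. In particular,
\[
\Mg(t)=\sum_{h(a)=0}\zeta_a\Pg_a+O(t),
\]
and exactly $\sum_{h(a)=j}m_a$ eigenvalues of $\Mg(t)$ are of order $t^j$.
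\end{cor}

The power weight $u(t,x)=mx^{t-1}$, which comes from the generalized Gaussian likelihood, satisfies $(V1)$--$(V3)$ for every sample, balanced or not.

\begin{cor}\label{cor:power}
Let $u(t,x)=mx^{t-1}$ and let the sample be arbitrary. Let $\gamma\in\mR^k$ minimize $\sum_am_a\gamma_a^2$ subject to $\gamma_b\ge\gamma_a+1$ for all arcs $a\to b$ with $\bar\sigma_a=\bar\sigma_b$. As $t\to0$,
\[
\Mg(t)\near{O(\log\log(1/t))}\sum_{a=1}^k\Big(\frac m{N\bar\sigma_a}\Big)^{1/t}t^{\gamma_a}\,\Pg_a .
\]
If the sample is balanced and has an arc, then $\|\Mg(t)\|\to\infty$.
\end{cor}

For a single block, the error on the shape of $\Mg(t)$ has an explicit bound.

\begin{prop}\label{prop:gap}
Let $k=1$ and $m\ge2$, and assume $(V1)$ and $(V2)$. Put $\zg_i=\Pg_1^{-1/2}\yg_i/\sqrt{q_i}$ and
\[
g=1-\max\Big\{\frac mN\sum_{i=1}^N(\zg_i^T\Dg\zg_i)^2:\ \Dg=\Dg^T,\ \Tr\,\Dg=0,\ \|\Dg\|=1\Big\}.
\]
Then $g>0$ and
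\[
\frac{\lambda_{\min}(\Pg_1^{-1}\Mg(t))}{\lambda_{\max}(\Pg_1^{-1}\Mg(t))}\ \ge\ 1-\frac{\eps(t)}g\ \ge\ 1-\frac{2(l_t-m)}g .
\]
\end{prop}

All proofs are given in Section III.

\begin{rmk}~
\begin{enumerate}
\item The part of $(A)$ concerning $({\rm Eq})_t$ is essentially known \cite{kt91,dps}. We include a short proof covering $(V1)$. If $v(t,\cdot)$ is strictly increasing, $(V2)$ is also necessary for existence (Lemma~\ref{lem:exist}).
\item In general position, Corollary~\ref{cor:student} says that Huber's estimator converges at rate $O(t)$ to Tyler's estimator, scaled so that the smallest squared Mahalanobis norm equals $1$. For $u_S$ and $u_H$, the last bound of Proposition~\ref{prop:gap} is $1-2t/g$. It depends on $m$ and $N$ only through $g$, and not at all on the norms of the $\yg_i$.
\item For the power weight, the numbers $v(t,\yg_i^T\Mg(t)^{-1}\yg_i)/N$ are the $\ell_{2t}$ Lewis weights. By $(B)$ they converge to $\sigma$ for every sample, which extends \cite[Lemma 63]{ls}.
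\item The Student estimate of location and scatter in $\mR^{m-1}$, with $1+t$ degrees of freedom, is read off $\Mg(t)$ for $u_S$ after appending a coordinate $1$ to each observation \cite{kt91}. If the augmented sample is balanced, this estimate therefore converges at rate $O(t)$, even when the Cauchy likelihood has no maximizer or several.
\end{enumerate}
\end{rmk}

As an illustration, take $m=2$, $\yg_1=\yg_2=\eg_1$ and $\yg_{3},\yg_4=\eg_1\pm\eg_2$. This sample is balanced. Its blocks are $B_1=\{1,2\}$ and $B_2=\{3,4\}$, with an arc $1\to2$, so Tyler's estimator does not exist. We may take all $q_i=1$, and then $\Pg_1=\eg_1\eg_1^T$, $\Pg_2=\mathbf I_2$ and $c_{12}=1$. For $u_S$, minimizing $\Phi$ gives $\zeta=(1,1/2)$, so the right-hand side of \eqref{eq:student} is ${\rm diag}(1+t/2,\,t/2)$. Substitution in $({\rm Eq})_t$ shows that the exact solution is
\[
\Mg(t)={\rm diag}\Big(1,\ \frac t{2(1+t)}\Big).
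\]
The order $t$ of the error in \eqref{eq:student} is thus optimal. On the same sample the power weight has $\gamma=(-1/2,1/2)$, so the eigenvalues are $t^{-1/2}$ and $t^{1/2}$ up to logarithmic factors. Both weights satisfy the hypotheses of \cite{ccp} for $t<1$. Outside general position, the choice of weight therefore affects much more than a scale factor.

\section{Proof of Theorem \ref{th:main} and of its consequences}

We interpret the numbers $v(t,\yg_i^T\Mg(t)^{-1}\yg_i)/N$ as the inclusion probabilities of a random basis. An entropy inequality shows that they approach $\sigma$, which is Item $(B)$. The random basis is then neutral with high probability, and its deviations from neutrality define a flow on the arcs. This yields $({\rm Red})_t$ with a small \emph{relative} error in each term. A comparison principle converts such errors into relative errors on the solution, however flat $v$ is, and gives Item $(C)$.

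Constants $c,C>0$ and those in $O(\cdot)$ depend only on the sample, except in the proof of Corollary~\ref{cor:smooth}, where they may also depend on $u$. A numbering of the blocks is \emph{compatible} if every $\{1,\dots,a\}$ is a down-set. Besides \eqref{eq:K}, we use two classical results.
\begin{itemize}
\item[(T)] Suppose that $n$ nonzero vectors in $\mR^d$ are such that every subspace $U\ne0,\mR^d$ contains fewer than $n\dim U/d$ of them. Then Tyler's equation for these vectors has a positive definite solution, unique up to scale \cite{kt88,dps}.
\item[(G)] Let $\nu$ be an integer vector of sum zero on the vertices of a finite directed graph. If $\sum_{a\in D}\nu_a\le0$ for every set $D$ which no arc enters, then $\nu=\partial J$ for a nonnegative integer flow $J$ (Gale's theorem \cite[Ch.~11]{schrijver}).
\end{itemize}

\begin{lemma}\label{lem:blocks}
If $i\preceq j$, then $\sigma_i\le\sigma_j$. The sets $\{i:\sigma_i\le s\}$ are tight, and all $\sigma_i$ are positive. For each $a$, the family $(\bar\yg_i)_{i\in B_a}$ satisfies the hypothesis of {\rm(T)}, and its basis polytope has nonempty interior in the hyperplane $\{z(B_a)=m_a\}$ of $\mR^{B_a}$.
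\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
If $i\preceq j$, no tight set contains $j$ without $i$. By \eqref{eq:K}, $\sigma+s(\eg_j-\eg_i)\in K$ for small $s>0$, and minimality of the norm gives $\sigma_j\ge\sigma_i$. Hence $\sigma$ is constant on blocks and its lower level sets are tight. In particular $\{i:\sigma_i\le0\}$ has rank zero, so it is empty.

Let $A_0=B_{\{c\prec a\}}$ and $\emptyset\ne A\subsetneq B_a$. The set $A_0$ is tight and $A\cup A_0$ is not. So the rank of $(\bar\yg_i)_{i\in A}$ is
\[
r(A\cup A_0)-r(A_0)>\sigma(A)=|A|\,m_a/n_a .
\]
The whole family spans $W_a\neq0$. It follows that every $\bar\yg_i$ is nonzero and that the hypothesis of (T) holds. The last claim follows from these strict inequalities and \eqref{eq:K} applied to $(\bar\yg_i)_{i\in B_a}$.
\end{proof}

For $A\subset B_a$ with $|A|=m_a$, let $\bar\Delta_A$ be the squared determinant of $(\bar\yg_i)_{i\in A}$.

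\begin{lemma}\label{lem:bases}~
\begin{itemize}
\item[(i)] There is $c_0>0$ such that, whenever $|S\cap B_a|=m_a$ for all $a$, the squared determinant of $(\yg_i)_{i\in S}$ equals $c_0\prod_a\bar\Delta_{S\cap B_a}$. In particular $Z_0>0$.
\item[(ii)] For every arc $a\to b$ there is a basis of type $\eg_b-\eg_a$.
\item[(iii)] For every basis $S$ there is an integer flow $J(S)$ with $\partial J(S)=\nu(S)$. It vanishes if $S$ is neutral. If $a\to b$ and $\nu(S)=\eg_b-\eg_a$, it is the unit flow on that arc.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bases}]
(i) Take a compatible numbering, and put $V_a=V(B_1\cup\dots\cup B_a)$ and $V_0=0$. The natural map $W_a\to V_a/V_{a-1}$ is onto. Both spaces have dimension $m_a$ by tightness, so it is an isomorphism. In coordinates adapted to the flag $(V_a)$, the matrix $(\yg_i)_{i\in S}$ is block triangular, which gives the formula.

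(ii) Since nothing lies between $a$ and $b$, the set $D=\{c\prec b\}\setminus\{a\}$ is a down-set. So are $D\cup\{a\}$ and $D\cup\{a,b\}$, whereas $D\cup\{b\}$ is not. Consider $Q=V(B_{D\cup\{a,b\}})/V(B_D)$, of dimension $m_a+m_b$. As $B_D\cup B_b$ is not tight, the image of $(\yg_i)_{i\in B_b}$ in $Q$ has rank at least $m_b+1$.

Choose $m_b$ indices of $B_b$ giving a basis of $W_b$, and one more index of $B_b$ so that the images in $Q$ remain independent. Together with $B_a$ they span $Q$, so $m_a-1$ indices of $B_a$ complete them to a basis of $Q$. For every other block $B_c$, add $m_c$ indices giving a basis of $W_c$. The flag of a compatible numbering that begins with $D,a,b$ shows that the result is a basis. Its type is $\eg_b-\eg_a$.

(iii) For a down-set $D$ we have $\sum_{a\in D}\nu_a(S)=|S\cap B_D|-r(B_D)\le0$, so (G) provides $J(S)$. The graph is acyclic. Hence $J(S)$ is a sum of $\sum_a\max(\nu_a,0)$ unit flows along directed paths from vertices with $\nu_a<0$ to vertices with $\nu_a>0$. If $\nu=0$ there is no path. If $\nu=\eg_b-\eg_a$ there is one path, from $a$ to $b$, and when $a\to b$ the only such path is the arc itself.
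\end{proof}

For $w\in(\mR_+^*)^N$ put
\[
\Mg_w=\sum_iw_i\yg_i\yg_i^T,\qquad x_i=\yg_i^T\Mg_w^{-1}\yg_i,\qquad\tau_i=w_ix_i .
\]
By the Cauchy--Binet formula, $\det\Mg_w=\sum_S\Delta_Sw^S$. Thus
\begin{equation}\label{eq:law}
\mathbb P(S)=\frac{\Delta_Sw^S}{\det\Mg_w}
\end{equation}
is a probability on bases. Differentiating $\log\det\Mg_w$ with respect to $\log w_i$ gives $\mathbb P(i\in S)=\tau_i$. In particular $\tau\in K$ and $\tau_i\le1$. A solution of $({\rm Eq})_t$ equals $\Mg_w$ with $w_i=u(t,x_i)/N$, and then
\[
\tau_i=v(t,x_i)/N,\qquad\eps(t)=\|\tau-\sigma\|_1 .
\]

For any $\Mg\in{\rm PSD}_m$ write $x_i(\Mg)=\yg_i^T\Mg^{-1}\yg_i$. Hadamard's inequality for the vectors $\Mg^{-1/2}\yg_i$ gives $\Delta_S\le\det\Mg\prod_{i\in S}x_i(\Mg)$. Since $\sigma$ is a convex combination of indicator vectors of bases, taking logarithms and averaging yields
\begin{equation}\label{eq:had}
\log\det\Mg+\sum_i\sigma_i\log x_i(\Mg)\ge\log\min_S\Delta_S .
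\end{equation}

\begin{lemma}\label{lem:exist}
Under $(V1)$ and $(V2)$, $({\rm Eq})_t$ has exactly one solution and $({\rm Red})_t$ has at least one. If $v(t,\cdot)$ is strictly increasing and $({\rm Eq})_t$ has a solution, then $(V2)$ holds.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
The functions $\varphi_i(s)=\int_{\log x_{t,i}}^s\big(v(t,e^{s'})/N-\sigma_i\big)\,ds'$ are convex and nonnegative, and they tend to infinity as $s\to\pm\infty$. Therefore
\[
s\mapsto\sum_a\sum_{i\in B_a}\varphi_i(s_a+\log q_i)+\sum_{a\to b}c_{ab}e^{s_a-s_b}
\]
attains its minimum on $\mR^k$. At a minimizer, $\xi_a=e^{-s_a}$ solves $({\rm Red})_t$.

The solutions of $({\rm Eq})_t$ are the critical points of
\[
\mathcal L(\Mg)=\log\det\Mg+\sum_i\sigma_i\log x_i(\Mg)+\sum_i\varphi_i(\log x_i(\Mg)).
\]
On a sublevel set of $\mathcal L$, all $\log x_i(\Mg)$ are bounded by \eqref{eq:had}. Then $\Mg^{-1}$ is bounded because the sample spans, and $\det\Mg$ is bounded above. The sublevel sets are thus compact in ${\rm PSD}_m$, and $\mathcal L$ has a minimizer.

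For uniqueness we use geodesic convexity, as in \cite{dps}. Join two solutions by $\Mg_s^{-1}=\Gg^Te^{s\Dg}\Gg$, $0\le s\le1$, with $\Gg$ invertible and $\Dg$ diagonal. Then $\log\det\Mg_s$ is affine. The function $\log x_i(\Mg_s)$ is convex, and strictly so unless $\Gg\yg_i$ is an eigenvector of $\Dg$. It enters $\mathcal L$ through $s'\mapsto\sigma_is'+\varphi_i(s')$, which is convex and strictly increasing. So $\mathcal L(\Mg_s)$ is a sum of convex terms with zero derivative at both ends, and each term is affine. Hence every $\Gg\yg_i$ is an eigenvector of $\Dg$.

Suppose $\Dg$ has an eigenvalue $d\ne0$, and let $A\neq\emptyset$ index the $\Gg\yg_i$ in its eigenspace. For $i\in A$, $\varphi_i$ is affine on the nondegenerate interval traversed by $\log x_i(\Mg_s)$. By $(V1)$ and $(V2)$, $\tau_i=l_t/N>\sigma_i$ at both solutions. But $r(A)+r(E\setminus A)=m$, so every $z\in K$ has $z(A)=r(A)$, and $\tau(A)=\sigma(A)$. This contradiction shows that $\Dg=0$.

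Finally, suppose that $({\rm Eq})_t$ has a solution. Since $\tau\in K$ and the lower level sets of $\sigma$ are tight, $\min_i\tau_i\le\min_i\sigma_i$ and $\max_i\tau_i\ge\max_i\sigma_i$. If $v(t,\cdot)$ is strictly increasing, each $N\tau_i$ lies strictly between its infimum and its supremum, and $(V2)$ follows.
\end{proof}

\begin{lemma}\label{lem:entropy}
Item $(B)$ of Theorem~\ref{th:main} holds.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Write $\Mg(t)=\Mg_w$. Using $x_i\le1/w_i$, then \eqref{eq:law} and Jensen's inequality,
\[
\log\det\Mg_w+\sum_i\tau_i\log x_i\le\log\det\Mg_w-\sum_i\tau_i\log w_i=\mathbb E\log\frac{\Delta_S}{\mathbb P(S)}\le\log\sum_S\Delta_S .
\]
Subtracting \eqref{eq:had} gives $\sum_i(\tau_i-\sigma_i)\log x_i\le\kappa$.

The vector $\tau-\sigma$ has sum zero. Its sum over each set $\{i:\sigma_i>s\}$ is nonnegative, because the complement is tight. Since $x_{t,i}$ is an increasing function of $\sigma_i$, summation by parts gives $\sum_i(\tau_i-\sigma_i)\log x_{t,i}\ge0$. As $\tau_i-\sigma_i$ has the sign of $\log(x_i/x_{t,i})$, we obtain
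\[
\sum_i|\tau_i-\sigma_i|\,\big|\log(x_i/x_{t,i})\big|\le\kappa .
\]

The positive entries of $\tau-\sigma$ add up to $\eps(t)/2$. Those with $x_i>\lambda x_{t,i}$ contribute at most $\kappa/\log\lambda$. The others contribute at most $\omega_t^+(\lambda)$, by monotonicity of $v$. The negative entries give the same bound with $\omega_t^-(\lambda)$. This proves the inequality. Under $(V3)$, let $t\to0$ and then $\lambda\to\infty$. For balanced samples, every entry of $\tau-\sigma$ is at most $(l_t-m)/N$, so $\eps(t)/2\le l_t-m$.
\end{proof}

The next lemma is the central step. It does not involve $u$.

\begin{lemma}\label{lem:structure}
There is $\eps_0>0$ with the following property. If $w\in(\mR_+^*)^N$ and $\eps:=\|\tau-\sigma\|_1\le\eps_0$, then there are $\eta\in(\mR_+^*)^k$ and a flow $F$ such that
\[
\tau(B_a)-m_a=(\partial F)_a,\qquad w_i\near{O(\eps)}\eta_ap_i\quad(i\in B_a),
\]
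and, on every arc $a\to b$,
\[
F_{ab}\near{O(\eps)}F_{ab}(\eta),\qquad\eta_b/\eta_a=O(\eps).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Let $S$ have the law \eqref{eq:law}. If $A$ is tight, then $r(A)-|S\cap A|$ is a nonnegative integer with mean $\sigma(A)-\tau(A)\le\eps$. Applying this to the sets $B_1\cup\dots\cup B_a$ of a compatible numbering, we get
\begin{equation}\label{eq:neutral}
\mathbb P(\nu(S)\ne0)\le k\eps .
\end{equation}
Consequently $\tau_i':=\mathbb P(i\in S\mid\nu(S)=0)=\sigma_i+O(\eps)$.

\emph{Weights inside a block.} For $\theta\in\mR^{B_a}$ put
\[
f_a(\theta)=\log\det\sum_{i\in B_a}e^{\theta_i}\bar\yg_i\bar\yg_i^T=\log\sum_{A\subset B_a,\ |A|=m_a}\bar\Delta_Ae^{\theta(A)} .
\]
By Lemma~\ref{lem:bases}(i), the conditional law of $S$ is a product over the blocks, and $\tau'=\nabla f_a(\log w)$ on $B_a$. The equation for $\Tg_a$ says that $\nabla f_a(\log p)=\sigma$ on $B_a$.

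The convex function $\tilde f_a(\theta)=f_a(\theta)-\sum_{i\in B_a}\sigma_i\theta_i$ is invariant under adding constant vectors. Its Hessian is the covariance of the indicator vector of a random basis of $W_a$, each basis having positive probability. By the last claim of Lemma~\ref{lem:blocks}, its kernel consists of the constant vectors. Modulo constants, $\log p$ is therefore a nondegenerate minimum. The radial derivative of a convex function is nondecreasing, so
\[
\|\nabla\tilde f_a(\theta)\|\ge c\min\{1,\ {\rm dist}(\theta-\log p,\ \mR\mathbf 1)\}.
\]
At $\theta=\log w$ the left-hand side is $O(\eps)$. If $\eps_0$ is small, we obtain $\eta_a>0$ with $w_i\near{O(\eps)}\eta_ap_i$ on $B_a$.

\emph{The flow.} Fix the flows $J(S)$ of Lemma~\ref{lem:bases}(iii). The estimate on $w$, together with $\mathbb P(\nu(S)=0)=1-O(\eps)$, gives for every basis $S$
\begin{equation}\label{eq:PS}
\mathbb P(S)\near{O(\eps)}\frac{\Delta_Sp^S}{Z_0}\prod_a\eta_a^{\nu_a(S)}=\frac{\Delta_Sp^S}{Z_0}\prod_{a\to b}\Big(\frac{\eta_b}{\eta_a}\Big)^{J_{ab}(S)} .
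\end{equation}
For an arc $a\to b$, summing over the bases of type $\eg_b-\eg_a$ gives
\[
\mathbb P(\nu(S)=\eg_b-\eg_a)\near{O(\eps)}c_{ab}\,\eta_b/\eta_a .
\]
Since $c_{ab}>0$, \eqref{eq:neutral} implies $\eta_b/\eta_a=O(\eps)$ on every arc.

Set $F=\mathbb E\,J(S)$. Then $(\partial F)_a=\mathbb E\,\nu_a(S)=\tau(B_a)-m_a$. The bases of type $\eg_b-\eg_a$ contribute exactly their probability to $F_{ab}$. Any other basis with $J_{ab}(S)\ge1$ carries at least one further unit of flow, on this arc or another. By \eqref{eq:PS}, its probability is $O(\eps\,\eta_b/\eta_a)$. There are finitely many bases, so $F_{ab}\near{O(\eps)}c_{ab}\,\eta_b/\eta_a$.
\end{proof}

\begin{lemma}\label{lem:compare}
Assume $(V1)$ and $(V2)$, and let $\xi$ solve $({\rm Red})_t$. Let $\delta\ge0$. Suppose that $\eta\in(\mR_+^*)^k$, $x\in(\mR_+^*)^N$ and a flow $F$ satisfy
\begin{equation}\label{eq:approx}
\frac1N\sum_{i\in B_a}v(t,x_i)-m_a=(\partial F)_a,\qquad x_i\near{\delta}\frac{q_i}{\eta_a}\ \ (i\in B_a),\qquad F_{ab}\near{\delta}F_{ab}(\eta)
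\end{equation}
for all blocks and arcs. Then $\eta_a\near{k\delta}\xi_a$ for all $a$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $d_a=\log(\eta_a/\xi_a)$ and suppose that $\max_ad_a>k\delta$. List the positive $d_a$ in decreasing order, followed by $0$. There are at most $k$ gaps in this list, so one exceeds $\delta$. Hence there is a nonempty set $U$ of indices such that $d_a>\delta$ for $a\in U$, and $d_a-d_b>\delta$ for $a\in U$, $b\notin U$.

It follows that $x_i<q_i/\xi_a$ for $i\in B_a$, $a\in U$. It also follows that $F>F(\xi)$ on the arcs entering $U$, and $F<F(\xi)$ on the arcs leaving $U$. Subtract $({\rm Red})_t$ from \eqref{eq:approx} and sum over $U$. The arcs inside $U$ cancel, and
\[
\frac1N\sum_{a\in U}\sum_{i\in B_a}\Big[v(t,x_i)-v\Big(t,\frac{q_i}{\xi_a}\Big)\Big]=\sum_{\text{entering }U}\big(F-F(\xi)\big)+\sum_{\text{leaving }U}\big(F(\xi)-F\big).
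\]
Every term on the left is nonpositive and every term on the right is positive. So no arc enters or leaves $U$, and all terms on the left vanish. By $(V1)$, $v(t,x_i)=l_t$ for all $i\in B_U$. Summing \eqref{eq:approx} over $U$ now gives $\sum_{i\in B_U}(l_t/N-\sigma_i)=0$, contrary to $(V2)$.

The case $\min_ad_a<-k\delta$ is excluded by the same argument with all inequalities reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Item $(A)$ follows from Lemma~\ref{lem:exist} and from Lemma~\ref{lem:compare} with $\delta=0$. Item $(B)$ is Lemma~\ref{lem:entropy}.

For $(C)$, apply Lemma~\ref{lem:structure} to $\Mg(t)=\Mg_w$, with $\eps=\eps(t)$. Since $\sigma_i>0$, we have $\tau_i\near{O(\eps)}\sigma_i$, and so $x_i=\tau_i/w_i\near{O(\eps)}q_i/\eta_a$. Thus \eqref{eq:approx} holds with $\delta=O(\eps)$, and Lemma~\ref{lem:compare} gives $\eta_a\near{O(\eps)}\xi_a(t)$. This proves the bound on $\xi_b/\xi_a$. It also gives $w_i\near{O(\eps)}\xi_a(t)p_i$, and \eqref{eq:main} follows on multiplying by $\yg_i\yg_i^T$ and summing.

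If $\eps_0$ is small, $\xi$ decreases strictly along arcs. Numbering the blocks so that $\xi_1\ge\dots\ge\xi_k$ is then compatible, and $\Pg_1+\dots+\Pg_a$ has rank $R_a=m_1+\dots+m_a$. Moreover,
\[
\xi_a(\Pg_1+\dots+\Pg_a)\le\sum_b\xi_b\Pg_b\le\sum_{b<a}\xi_b\Pg_b+C\xi_a\mathbf I_m .
\]
By the min-max principle, the eigenvalues of the middle matrix in positions $R_{a-1}+1,\dots,R_a$ (in decreasing order, with $R_0=0$) lie in $[c\xi_a,C\xi_a]$. There are finitely many numberings, so the constants depend only on the sample. With \eqref{eq:main}, this completes $(C)$.

In $(D)$, sufficiency is the case $k=1$ of $(B)$ and $(C)$. For necessity fix $\lambda>1$. Take $N=m+1$, $\yg_i=\eg_i$ for $i\le m$, and a unit vector $\yg_{N}=\sum_j\alpha_j\eg_j$ with all $\alpha_j>0$ and $\alpha_1<1/\lambda$. The vectors $\alpha_1\yg_1,\dots,\alpha_m\yg_m,-\yg_N$ span and have sum zero, so they are an invertible linear image of a centered regular simplex. Tyler's estimator of that simplex is the identity. It is also linearly equivariant and unaffected by rescaling the vectors. Hence $\alpha_1^2q_1=q_N$.

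Suppose that $\Mg(t)/\Tr\,\Mg(t)\to\Pg_1/\Tr\,\Pg_1$. The matrices $\yg_i\yg_i^T$ are linearly independent, so $w_i/\Tr\,\Mg(t)\to p_i/\Tr\,\Pg_1$. Also $x_i\,\Tr\,\Mg(t)\to q_i\,\Tr\,\Pg_1$. Therefore $\eps(t)\to0$ and $x_1/x_N\to\alpha_1^{-2}>\lambda^2$. For small $t$, either $x_1\ge\lambda x_t$ or $x_N\le x_t/\lambda$. In both cases $\omega_t(\lambda)\le N\eps(t)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Since $v_1$ changes sign, $(V2)$ holds for small $t$ and $x_t$ tends to the zero of $v_1$. By monotonicity, $v(t,\cdot)=m+O(t)$ uniformly on compact subsets of $\mR_+^*$. This gives $(V3)$.

Without arcs, $({\rm Red})_t$ reads $\sum_{i\in B_a}(v(t,q_i/\xi_a)-m)/t=0$. The left-hand side is monotone in $\xi_a$. It converges pointwise to $\sum_{i\in B_a}v_1(q_i/\xi_a)$, which is continuous, strictly decreasing and changes sign. The roots therefore converge, and \eqref{eq:main} gives the limit of $\Mg(t)$. This limit is positive definite, so the $x_i$ stay in a compact subset of $\mR_+^*$ and $\eps(t)=O(t)$. Passing to the limit in $({\rm Eq})_t$ gives $({\rm Eq})_0$.

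If there is an arc, Item $(C)$ shows that the condition number is at least $c/\eps(t)$. A solution of $({\rm Eq})_0$ would be a matrix $\Mg_w$ with $\tau=\sigma$. By \eqref{eq:neutral} every basis would be neutral, contrary to Lemma~\ref{lem:bases}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:student}]
Both weights have $l_t=m+t$, so $\eps(t)\le2t$. By \eqref{eq:main}, it suffices to show that $z_a(t):=t^{-h(a)}\xi_a(t)$ equals $\zeta_a+O(t)$. Put $\psi_t=(v(t,\cdot)-m)/t\le1$. The reduced system is
\begin{equation}\label{eq:scaled}
\frac1N\sum_{i\in B_a}\psi_t(q_i/\xi_a)=\frac1t(\partial F(\xi))_a .
\end{equation}
For $u_S$, $\psi_t(x)=1-(m+t)/(x+t)$. For $u_H$, $\psi_t(x)=1-(m+t)\max(1-x,0)/t$.

\emph{Upper bounds.} By Item $(C)$, $\xi_b\le Ct\,\xi_a$ on arcs, so the right-hand side of \eqref{eq:scaled} is bounded. As $\psi_t\le1$, each $\psi_t(q_i/\xi_a)$ is bounded below. This gives $q_i/\xi_a\ge c$ for $u_S$ and $q_i/\xi_a\ge1-Ct$ for $u_H$. In both cases $\xi_a\le C$ for all $a$. Following a longest path ending at $a$, we get $\xi_a\le Ct^{h(a)}$.

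\emph{Lower bounds.} If $h(a)=0$, no arc enters $a$, so $\psi_t(q_i/\xi_a)\le0$ for some $i\in B_a$. Hence $\xi_a\ge c$. For $u_H$ we get $\xi_a\ge\min_{B_a}q_i$, and therefore
\begin{equation}\label{eq:huber}
\xi_a=\min_{i\in B_a}q_i+O(t).
\end{equation}
If $h(a)\ge1$, then $q_i/\xi_a\ge c/t$, and the left-hand side of \eqref{eq:scaled} is $n_a/N+O(t)$. So some arc $b\to a$ has $\xi_a\ge ct\,\xi_b$. Since $h(b)\le h(a)-1$, induction on the height gives $\xi_a\ge ct^{h(a)}$. Thus $z(t)$ stays in a compact subset of $(\mR_+^*)^k$.

\emph{The limit.} Arcs with $h(b)>h(a)+1$ contribute $O(t)$ to \eqref{eq:scaled}. For $u_S$ and $h(a)=0$, the left-hand side of \eqref{eq:scaled} is $n_a/N-p(B_a)z_a+O(t)$. So \eqref{eq:scaled} becomes
\begin{equation}\label{eq:grad}
z_a\frac{\partial\Phi}{\partial z_a}(z(t))=O(t),
\end{equation}
for all $a$ in the case of $u_S$, and for $h(a)\ge1$ in the case of $u_H$. In the latter case, by \eqref{eq:huber}, this remains true when the coordinates of height zero are replaced by their constrained values.

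In the variables $\log z_a$, the Hessian of $\Phi$ is the quadratic form
\[
d\mapsto\sum_{\substack{a\to b\\h(b)=h(a)+1}}c_{ab}\frac{z_b}{z_a}(d_b-d_a)^2+\sum_{h(a)=0}p(B_a)z_ad_a^2 .
\]
It is positive definite, because every block of positive height receives an arc from a block of height one less. By \eqref{eq:grad}, every accumulation point of $z(t)$ is critical in the free variables. It is therefore the unique minimizer $\zeta$. The Hessian is uniformly positive definite on compact sets, so \eqref{eq:grad} gives $z(t)=\zeta+O(t)$. The statement on eigenvalues follows from Item $(C)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Here $v(t,\lambda x)=\lambda^tv(t,x)$, which gives $(V3)$. The Karush--Kuhn--Tucker conditions for $\gamma$ (compare \cite[Lemma 2.1]{hkkp}) provide a flow $\Lambda$ with $(\partial\Lambda)_a=m_a\gamma_a$. It is supported on arcs with $\bar\sigma_a=\bar\sigma_b$ and $\gamma_b=\gamma_a+1$.

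Put $\ell=\log(1/t)$ and $\eta_a=(m/(N\bar\sigma_a))^{1/t}t^{\gamma_a}$. On every arc $F_{ab}(\eta)=O(t)$. This follows from the constraint if $\bar\sigma_a=\bar\sigma_b$; otherwise $\bar\sigma_a<\bar\sigma_b$ by Lemma~\ref{lem:blocks}, and $\eta_b/\eta_a$ is exponentially small. Define
\[
F_{ab}=t\ell\,\Lambda_{ab}\ \text{ if }\Lambda_{ab}>0,\qquad F_{ab}=F_{ab}(\eta)\ \text{ otherwise}.
\]
On the support of $\Lambda$ we have $F_{ab}(\eta)=c_{ab}t$. Hence $F_{ab}\near{O(\log\ell)}F_{ab}(\eta)$ on all arcs, and $(\partial F)_a=m_a\gamma_at\ell+O(t)$.

For $i\in B_a$ and small $t$, define $x_i$ by $n_av(t,x_i)/N=m_a+(\partial F)_a$. Then
\[
x_i=\Big(\frac{N\bar\sigma_a}m\Big)^{1/t}\big(1+\gamma_at\ell+O(t)\big)^{1/t}\near{O(1)}\frac{q_i}{\eta_a}.
\]
Thus \eqref{eq:approx} holds with $\delta=O(\log\ell)$. Lemma~\ref{lem:compare} and \eqref{eq:main} give the estimate.

Finally, $\sum_am_a\gamma_a=\sum_a(\partial\Lambda)_a=0$. If the sample is balanced and has an arc, $\gamma$ is not constant. Some $\gamma_a$ is then negative, and $\|\Mg(t)\|\to\infty$.
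\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
The use of a spectral gap to obtain strong geodesic convexity follows Franks and Moitra \cite{fm}. Since $k=1$, $\sigma_i=m/N$. By linear equivariance we may assume $\Pg_1=\mathbf I_m$, so that $\sum_i\sigma_i\zg_i\zg_i^T=\mathbf I_m$.

Let $\Dg\neq0$ be symmetric and traceless. Put $\Omega=\lambda_{\max}(\Dg)-\lambda_{\min}(\Dg)$ and $\chi_i(s)=\log(\zg_i^Te^{s\Dg}\zg_i)$. Then $\chi_i'(s)$ and $\chi_i''(s)$ are the mean and variance of a probability on the spectrum of $\Dg$, and
\[
\sum_i\sigma_i\chi_i'(0)=0,\qquad\sum_i\sigma_i\chi_i''(0)=\|\Dg\|^2-\frac mN\sum_i(\zg_i^T\Dg\zg_i)^2 .
\]
If the last sum of variances vanished, every $\zg_i$ would be an eigenvector of $\Dg$. The indices in one eigenspace would form a nonempty proper set $A$ with $r(A)+r(E\setminus A)=m$. Such a set is tight, contrary to $k=1$. By compactness $g>0$, and
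\[
\sum_i\sigma_i\chi_i''(0)\ge g\|\Dg\|^2\ge g\,\Omega^2/2 .
\]
For $s\ge0$, the probability at time $s$ is at least $e^{-s\Omega}$ times the one at time $0$. A variance is a minimal mean square deviation, so $\chi_i''(s)\ge e^{-s\Omega}\chi_i''(0)$. Integrating over $[0,1]$,
\[
\sum_i\sigma_i\chi_i'(1)\ge g\,\Omega\,(1-e^{-\Omega})/2 .
\]

If $\Mg(t)$ is a multiple of $\mathbf I_m$, the first inequality is trivial. Otherwise choose $\Dg$ so that $\Mg(t)^{-1}$ is a multiple of $e^{\Dg}$. Then $\sum_i\tau_i\chi_i'(1)=\sum_iw_i\,\yg_i^T\Dg\Mg(t)^{-1}\yg_i=\Tr\,\Dg=0$. The $\chi_i'(1)$ lie in an interval of length $\Omega$, and $\sigma-\tau$ has sum zero. Hence
\[
\sum_i\sigma_i\chi_i'(1)=\sum_i(\sigma_i-\tau_i)\chi_i'(1)\le\eps(t)\,\Omega/2 .
\]
The two bounds give $e^{-\Omega}\ge1-\eps(t)/g$, which is the first inequality. The second follows from Item $(B)$.
\end{proof}

\section{Conclusions}

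For every spanning sample of nonzero vectors, the Tyler limit of Maronna's estimator reduces to the Tyler estimators of the blocks and one scalar equation per block. The theorem of \cite{ccp} is a case of a single block, where the weight function affects only the scale of the limit. When there are arcs, the weight function also determines the exponents at which the eigenvalues separate. Two questions remain. The constants in \eqref{eq:main} depend on the sample, and an explicit bound like Proposition~\ref{prop:gap} for several blocks would be needed in large dimension. For power weights, the logarithmic factors are determined by $({\rm Red})_t$, but we have not put them in closed form.

\end{document}
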